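\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Selecting the Number of Neurons\\ in Two-Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The complexity of a two-layer network can be controlled by its number of neurons or by an $L_1$ constraint on its output layer. Li, Gu and Ding showed that the constraint gives excess absolute loss of order $(d/n)^{1/2}$, up to a logarithm, and proposed it as a replacement for width selection. We prove that no selection of the width in the underparameterized range recovers this rate, and we determine the loss. For uniform inputs on a cube of dimension $16\log n\le d\le n^{1/8}$, the worst-case risk is $(d/n)^{1/4}$ for the best width fixed in advance, and $(d/n)^{1/3}$ for a width chosen by validation or by an oracle that knows the true risks. Both rates are sharp up to logarithms, and we obtain the exact exponents in every fixed dimension $d\ge2$ as well. The main step shows that an empirical risk minimizer with $r$ neurons, most of them surplus, has risk of exact order $rd\log n/n$, including the logarithm, while this quantity is bounded.
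\end{abstract}

\begin{IEEEkeywords}
Absolute loss; Empirical risk minimization; Lower bound; Model selection; Neural network; Regularization.
\end{IEEEkeywords}

\section{Introduction}

The classical risk analysis of a two-layer network balances two terms. With $r$ neurons, $d$ inputs and $n$ observations, the approximation error decreases in $r$, while counting parameters gives an estimation term $rd\log n/n$. In this way Barron~\cite{B93,B94} obtained an $L_2$ error of order $(d/n)^{1/4}$ at a width of order $(n/d)^{1/2}$, ignoring logarithms. In practice the width is usually chosen by validation.

Li, Gu and Ding~\cite{LGD} argued for another route: train one very wide network, with absolute loss and an $L_1$ constraint on the output layer. They proved an excess risk bound of order $(d\log n/n)^{1/2}$ for symmetric noise, with no condition on a noise density, and read it as evidence in favor of regularization over width selection. That evidence compares two upper bounds for two different criteria. It leaves open whether their theorem can be improved by dropping the constraint and tuning the width. A negative answer cannot come from a minimax argument, since a good estimator exists. It requires a lower bound for the global minimizers of a nonconvex problem, valid at all widths simultaneously.

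We prove such a bound, together with matching upper bounds. Table~\ref{tab} summarizes the outcome. In growing dimension, regularization gains a factor of at least $(n/d)^{1/6}$, up to logarithms, over every rule that selects among the fitted widths $r\le c_0n/d$. This lower bound already holds for noise uniform on $\{-1,0,1\}$. We also determine how the rate depends on the concentration of the noise near zero. The exponent moves continuously from $1/3$ for noise with an atom at zero to $1/2$ for Gaussian noise. Finally, for each fixed $d\ge4$ we construct one function in Barron's Fourier class, independent of $n$, on which width selection is polynomially slower than regularization.

\begin{table}[h]
\centering
\caption{Exponent of $d/n$ in the worst-case excess absolute loss}
\label{tab}
\begin{tabular}{lcc}
\toprule
Method & fixed $d\ge2$ & $16\log n\le d\le n^{1/8}$\\
\midrule
Width fixed in advance (Theorem~\ref{thm:fixed}) & $(d+1)/(4d+2)$ & $1/4$\\
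Width from validation or an oracle (Theorem~\ref{thm:select}) & $(d+1)/(3d+1)$ & $1/3$\\
$L_1$ constraint~\cite{LGD} & at least $1/2$ & at least $1/2$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Related work on surplus neurons}.
Upper bounds for selecting a network by its size appear in~\cite{B94,BBM}. The closest lower bounds we know are due to Fukumizu and Hagiwara. Fukumizu~\cite{Fu} showed that two redundant neurons make the log likelihood ratio grow at least like $\log n$. Hagiwara~\cite{Ha} bounded from below the error of least squares on pure noise, measured at the training inputs. The observation that redundant neurons fit a logarithmic amount of noise comes from this literature. We need it for widths and dimensions that grow polynomially with $n$, and we must transfer it to fresh inputs, where a narrow spike could be harmless.

\textbf{Related work on lower bounds for empirical risk minimization}.
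Suboptimality over very rich classes goes back to~\cite{BM}. Kur and Rakhlin~\cite{KR} bound the error of least squares over convex classes by comparing the complexity of a small population ball with that of the whole class. We use a comparison of this kind for a nonconvex class. Fan, Gu and Zhou~\cite{FGZ} prove lower bounds for deep network estimators that are caused by heavy tails, whereas ours hold for bounded noise. Our construction uses the second moment method for mixtures from detection theory~\cite{IS} and the idea of planting a solution~\cite{AC}.

\section{Problem Formulation}

\subsection{Model and evaluation}

We observe $y_i=f_*(x_i)+\varepsilon_i$ for $i=1,\ldots,n$. The inputs are independent with the uniform law $\mu$ on $[-1,1]^d$, and $|f_*|\le1$. The errors are independent of each other and of the inputs, with a symmetric law $Q$. The risk of $f$ is its excess absolute loss
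\begin{equation}\label{eq:psi}
\R(f)=\E\{|y-f(x)|-|\varepsilon|\}=\int\psi(f-f_*)\,d\mu,
\qquad \psi(t)=\int_0^{|t|}\pr(|\varepsilon|\le s)\,ds .
\end{equation}
This identity follows from $|\varepsilon-t|+|\varepsilon+t|=2\max\{|\varepsilon|,|t|\}$. The function $\psi$ is even, convex and $1$-Lipschitz.

Let $\N_r$ consist of the networks
\[
f(x)=a_0+\sum_{j=1}^r a_j\sigma(w_j^\top x+b_j)
\]
whose scalar parameters all lie in $[-n^A,n^A]$, for a large constant $A$. A polynomial bound is also imposed on the input weights in~\cite{LGD}. Let $T$ be truncation to $[-2,2]$, and put $\G_r=\{Tf:f\in\N_r\}$. These classes increase with $r$. We write $\hat f_r$ for an \emph{arbitrary} measurable minimizer of the training loss over $\G_r$. Equivalently, $\hat f_r$ maximizes the training gain
\[
D(f)=\sum_{i=1}^n\{|\varepsilon_i|-|y_i-f(x_i)|\}.
\]
Two results will also cover the \emph{squared-loss case}. By this we mean that $|\varepsilon|\le1$, that $\varepsilon$ is not almost surely zero, and that squared loss is used in the definitions of $\R$, $D$ and $\hat f_r$.

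\subsection{Notation}

Throughout, $2\le d\le n^{1/8}$, the sample size is sufficiently large, and
\[
\gamma=\frac{d\log n}{n}.
\]
For functions, $\|\cdot\|_p$ is the $L_p(\mu)$ norm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants. These may depend on $\sigma$ and $A$, on $Q$ when a noise law has been fixed, and on $d$ in results stated under regime (F) below. A supremum over $Q$ ranges over all symmetric laws. Our lower bounds for such suprema use only laws on $[-2,2]$.

\subsection{Assumptions and known results}

\begin{assumption}\label{as:act}
The activation $\sigma:\mathbb R\to[0,1]$ is $L$-Lipschitz and satisfies $|\sigma(t)-\one\{t\ge0\}|\le L|t|^{-\nu}$ for some $\nu>0$. Moreover, $A\ge6+5/\nu$.
\end{assumption}

\begin{assumption}\label{as:noise}
The law $Q$ is not the point mass at zero, and for some $\kappa\in[1,2]$ it satisfies $\pr(|\varepsilon|\le t)\asymp t^{\kappa-1}$ for $0<t\le1$.
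\end{assumption}

\begin{assumption}\label{as:dim}
One of two regimes holds: (F) $d$ is fixed and $\alpha=\frac12+\frac1{2d}$; or (G) $d\ge16\log n$ and $\alpha=\frac12$.
\end{assumption}

Assumption~\ref{as:act} is in force everywhere and covers the logistic function. Assumption~\ref{as:noise} gives $\psi(t)\asymp|t|^\kappa$ on $[-3,3]$. It holds with $\kappa=2$ for Gaussian noise, and with $\kappa=1$ for the uniform law on $\{-1,0,1\}$, which we call $Q_0$. In both regimes of Assumption~\ref{as:dim} we have $1/2\le\alpha\le3/4$.

Our target class is the unit ball of variation with respect to half-spaces,
\[
\V=\Bigl\{x\mapsto\int\one\{u^\top x\ge t\}\,\Lambda(du,dt)\Bigr\},
\]
where $\Lambda$ ranges over signed measures on $\mathbb S^{d-1}\times[-\sqrt d,\sqrt d]$ of total variation at most one. It contains the constant $1$. A multiple of it contains each function satisfying the Fourier condition of~\cite{B93,LGD}. The following is our benchmark.

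\begin{theorem}[Risk under $L_1$ regularization~\cite{LGD}]\label{thm:lgd}
Let $\tilde f$ minimize the training loss over the networks in $\N_n$ with $\sum_{j\ge0}|a_j|\le1$. Then $\sup_{Q}\sup_{f_*\in\V}\E\R(\tilde f)\lesssim\sqrt\gamma$.
\end{theorem}

In~\cite{LGD} this is stated for the Fourier class and noise of bounded variance. Their argument gives the form above, as recalled in Appendix~\ref{app:approx}.

\subsection{Model complexity and approximation error}

We use two auxiliary estimates. The first is a standard exponential inequality, in which it is important to allow large $\lambda$.

\begin{lemma}[Uniform bound on the gain]\label{lem:dev}
For $r\le n$, the class $\G_r$ contains a $1/n$-net in the supremum norm with at most $\exp(C_1nr\gamma)$ elements. For $0<\lambda\le(\log n)/20$,
\begin{equation}\label{eq:mgf}
\E\exp\Bigl(\lambda\sup_{f\in\G_r}\bigl\{D(f)+n\R(f)-25n\lambda e^{15\lambda}\|f-f_*\|_2^2\bigr\}\Bigr)\le\exp(C_2nr\gamma).
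\end{equation}
Here $C_1,C_2$ depend only on $A$. The same holds in the squared-loss case.
\end{lemma}

The proof is in Appendix~\ref{app:dev}. Jensen's inequality and the definition of $\hat f_r$ give, for every fixed $f_0\in\G_r$,
\begin{equation}\label{eq:basic}
\E\R(\hat f_r)-\R(f_0)\le\E\R(\hat f_r)+\frac{\E D(\hat f_r)}n
\le25\lambda e^{15\lambda}\,\E\|\hat f_r-f_*\|_2^2+\frac{C_2r\gamma}{\lambda}.
\end{equation}

\begin{lemma}[Approximation error]\label{lem:approx}
Suppose that Assumption~\ref{as:dim} holds.

(a) For $r\le n$ and $f_*\in\V$, there is $f_0\in\N_r$ with $\sum_{j\ge0}|a_j|\le1$ and $\|f_0-f_*\|_4\lesssim r^{-\alpha}$.

(b) For $r\le n^{3/4}$, there is $f_*\in\V$ with $\inf_{f\in\G_r}\|f-f_*\|_1\gtrsim r^{-\alpha}(\log n)^{-3/2}$.
\end{lemma}

Part (a) follows from~\cite{B93,MSX,Si}. Part (b) adapts the counting method of~\cite{Ma,SX} to the $L_1$ norm and to truncated networks. It uses the Sobolev embedding argument of~\cite{MaoSX} in regime (F), and sinusoidal ridges as in~\cite{KB} in regime (G). Details are in Appendix~\ref{app:approx}.

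\section{Main Results}

\subsection{The risk of surplus neurons}

\begin{theorem}[Sharpness of parameter counting]\label{thm:var}
Suppose that Assumption~\ref{as:noise} holds, or that we are in the squared-loss case. There are $c_0>0$ and an integer $C_0$, depending only on $\sigma,A,Q$, with the following property. Let $f_0\in\N_{r_0}$, $r_0\ge1$, satisfy $|f_0|\le1$ and $\R(f_0)\le r_0\gamma\le c_0$. Then, with probability at least $0.9$,
\begin{equation}\label{eq:var}
\R(\hat f_r)\ge c_0\,r\gamma\,e^{-C_0r\gamma}\qquad\text{for all } C_0r_0\le r\le c_0n/d .
\end{equation}
Conversely, $\E\R(\hat f_r)\lesssim r\gamma$ for $r_0\le r\le n$. In particular,
\[
\E\R(\hat f_r)\asymp\frac{rd\log n}{n}\qquad\text{for } C_0r_0\le r\le\frac{n}{d\log n}.
\]
\end{theorem}

The proof is in Appendices~\ref{app:slab} and~\ref{app:var}. The idea is as follows. Two spare neurons can represent the indicator of a thin slab. Among the $n^{\Theta(d)}$ essentially different slabs, some contain of order $d\log n$ inputs whose errors are all positive. We show that enough of them overlap little, so that $r$ neurons gain of order $\min\{rd\log n,n\}$ in training loss. The minimizer must gain at least as much. When $rd\log n\le n$, this gain is comparable to the logarithm of the size of a net of $\G_r$, and by Lemma~\ref{lem:dev} no function very close to $f_*$ in $L_2(\mu)$ achieves it. The factor $\log n$ in the gain is essential here. Spikes of negligible volume can already fit about $d$ observations per slab.

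From now on we decrease $c_0$ so that $c_0C_0\le1/10$, and we put $\bar r=\lfloor c_0n/d\rfloor$. Then \eqref{eq:var} implies
\begin{equation}\label{eq:var2}
\R(\hat f_r)\gtrsim\min\{r\gamma,n^{-1/10}\}\qquad\text{for all } C_0r_0\le r\le\bar r .
\end{equation}
In statements with a supremum over $Q$, we use the constant $c_0$ of the law $Q_0$.

\subsection{Width chosen from the data}

Any rule for choosing among $\hat f_1,\ldots,\hat f_{\bar r}$ has risk at least $\min_{r\le\bar r}\R(\hat f_r)$. This covers cross-validation and all information criteria. Let $\hat r$ be the width $r\le\bar r$ whose fit has the smallest absolute loss on an independent validation sample of size $n$.

\begin{theorem}[Risk of width selection]\label{thm:select}
Suppose that Assumption~\ref{as:dim} holds.

(a) If $Q$ satisfies Assumption~\ref{as:noise} and $\theta=\kappa\alpha/(1+\kappa\alpha)$, then
\[
\frac{\gamma^\theta}{(\log n)^{3\kappa/2}}\lesssim\sup_{f_*\in\V}\E\min_{r\le\bar r}\R(\hat f_r)\lesssim\gamma^\theta .
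\]

(b) Over all symmetric noise laws,
\[
\frac{\gamma^{\alpha/(1+\alpha)}}{(\log n)^{3/2}}
\lesssim\sup_{Q,\,f_*\in\V}\E\min_{r\le\bar r}\R(\hat f_r)
\le\sup_{Q,\,f_*\in\V}\E\R(\hat f_{\hat r})
\lesssim\gamma^{\alpha/(1+\alpha)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:select}. Width selection misses the exponent $1/2$ of Theorem~\ref{thm:lgd} exactly when $\kappa\alpha<1$. In regime (G) this holds for every $\kappa<2$, so any power singularity of the noise density at zero suffices.

The hard target in Theorem~\ref{thm:select} may change with $n$. The next result gives a single target, within the smaller class considered in~\cite{LGD}.

\begin{proposition}[One smooth target]\label{prop:one}
Fix $d\ge4$ and let $Q=Q_0$. There is $f_*\in\V$, independent of $n$, of the form $f_*(x)=\int e^{\mathrm i\omega^\top x}\phi_*(\omega)\,d\omega$ with $\int\|\omega\|_1|\phi_*(\omega)|\,d\omega\le1/4$ and $f_*(0)=0$, such that for every large $n$, with probability at least $0.9$,
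\[
\min_{r\le\bar r}\R(\hat f_r)\gtrsim n^{-(d+2)/(3d+1)}(\log n)^{-3}.
\]
\end{proposition}

The exponent is below $1/2$ and tends to $1/3$ as $d$ increases. The proof is in Appendix~\ref{app:one}.

\subsection{Width fixed in advance}

A width prescribed as a function of $n$ and $d$ cannot react to the noise law, and this has a further polynomial cost.

\begin{theorem}[Risk of a prescribed width]\label{thm:fixed}
Suppose that Assumption~\ref{as:dim} holds. For $\gamma^{-1/(1+2\alpha)}\le r\le1/(10\gamma)$,
\begin{equation}\label{eq:slow}
\sup_{Q,\,f_*\in\V}\E\R(\hat f_r)\asymp\sqrt{\frac{rd\log n}{n}} .
\end{equation}
Moreover,
\begin{equation}\label{eq:quarter}
\frac{\gamma^{\alpha/(1+2\alpha)}}{(\log n)^{3/2}}\lesssim\min_{r\le\bar r}\ \sup_{Q,\,f_*\in\V}\E\R(\hat f_r)\lesssim\gamma^{\alpha/(1+2\alpha)} .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:fixed}. In regime (G), the classical width $(n/(d\log n))^{1/2}$ is therefore the best prescribed one up to logarithmic factors in the risk, and its exponent $1/4$ cannot be improved by a finer analysis.

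\section{Conclusion and Further Remarks}

Under absolute loss, the $L_1$ constraint in the theorem of~\cite{LGD} cannot be exchanged for a choice of width, and we have found the exact exponents that such a choice delivers. Three questions remain. First, a logarithmic gap is left in Theorem~\ref{thm:select} and in \eqref{eq:quarter}, all of which comes from Lemma~\ref{lem:approx}(b). Second, for the Fourier class in fixed dimension we only place the selection exponent between $(d+1)/(3d+1)$ and $(d+2)/(3d+1)$. Third, our bounds concern global minimizers with polynomially bounded weights and at most $c_0n/d$ neurons. Much wider networks interpolate, and their risk depends on which interpolant the training algorithm returns.

\appendix

We use one geometric fact. By Ball's theorem~\cite{Ball}, central sections of the unit cube of codimension $k$ have volume at most $2^{k/2}$. By the Brunn--Minkowski inequality, parallel sections are no larger. Hence all one- and two-dimensional orthogonal projections of $\mu$ have densities bounded by one.

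Let $\eta=n^{5+5/\nu}$, $u\in\mathbb S^{d-1}$ and $|t|\le\sqrt d$. Separating the event $|u^\top x-t|\le n^{-5}$ gives
\begin{equation}\label{eq:step}
\bigl\|\sigma(\eta(u^\top x-t))-\one\{u^\top x\ge t\}\bigr\|_1\le(2+L)n^{-5}\le n^{-4}/2 .
\end{equation}
The parameters of this neuron are at most $n^A$ in absolute value.

\subsection{Proof of Lemma~\ref{lem:dev}}\label{app:dev}

A network in $\N_r$ has at most $3rd$ parameters. Changing each by at most $s$ changes the network by at most $s\{r+1+rn^AL(d+1)\}\le sn^{A+3}$ on the cube. A parameter grid of mesh $n^{-A-4}$ gives the net.

Fix $f'$ in the net and put $g'=f'-f_*$, so that $|g'|\le3$. For either loss, a summand $\Delta$ of $D(f')$ has mean $-\R(f')$ and satisfies $|\Delta|\le5|g'(x)|\le15$. The inequality $e^z\le1+z+z^2e^{|z|}/2$ gives
\[
\E\exp\bigl\{\lambda D(f')+\lambda n\R(f')-\tfrac{25}2n\lambda^2e^{15\lambda}\|g'\|_2^2\bigr\}\le1 .
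\]
Sum this over the net. Both losses are $8$-Lipschitz in a prediction from $[-2,2]$. So if $\|f-f'\|_\infty\le1/n$, the values of $D+n\R$ at $f$ and $f'$ differ by at most $16$. Also $\|g'\|_2^2\le2\|f-f_*\|_2^2+2/n^2$. Passing from the net to $\G_r$ thus adds at most $16\lambda+25\lambda^2e^{15\lambda}/n\le\log n$ to the exponent. This proves \eqref{eq:mgf} with $C_2=C_1+1$.

\subsection{Proofs of Lemma~\ref{lem:approx} and Theorem~\ref{thm:lgd}}\label{app:approx}

\textbf{Part (a).} By \eqref{eq:step}, replacing steps with neurons costs at most $1/n$ in $L_4$. It therefore suffices to approximate by steps whose absolute coefficients sum to at most one.

For any $d$, sample $r$ half-spaces independently from $|\Lambda|/\|\Lambda\|$ and give them coefficients $\pm\|\Lambda\|/r$, according to the sign of $\Lambda$. At each $x$, the error is an average of $r$ independent centered variables bounded by $2$. Its fourth moment is at most $48/r^2$. This proves the claim with exponent $1/2$.

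In regime (F) we use~\cite[Theorem~2, $k=0$]{Si}, rescaled to the ball of radius $\sqrt d$. It states that each probability mixture of the steps $\one\{u^\top x\ge t\}$, $|t|\le\sqrt d$, is within $C(d)m^{-1/2-1/(2d)}$, uniformly on that ball, of a convex combination of $m$ steps. Apply this to the positive and negative parts of $\Lambda$ with $m=\lfloor r/2\rfloor$. The case $r=1$ is trivial.

\textbf{Part (b), regime (F).} Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)^d$. For $N=m^d$ and independent uniform signs $s_j$, set
\begin{equation}\label{eq:bumps}
F(x)=\sum_{j\in\{0,\ldots,m-1\}^d}s_j\varphi(mx-j).
\end{equation}
The supports are disjoint, so derivatives of order $k$ have $L_2(\mathbb R^d)$ norm $O(m^k)$. By Plancherel's theorem, $\int(1+|\omega|/m)^{2d+4}|\widehat F(\omega)|^2d\omega\lesssim1$. Together with the Cauchy--Schwarz inequality, this gives
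\begin{equation}\label{eq:fourier}
\int|\omega|^{d+1}|\widehat F|^2\,d\omega\lesssim m^{d+1},\qquad
\int|\omega|\,|\widehat F|\,d\omega\lesssim m^{1+d/2}.
\end{equation}
Fourier inversion in polar coordinates gives $F(x)=\int_{\mathbb S^{d-1}}G_u(u^\top x)\,du$, with the real functions
\[
G_u(t)=\frac1{2(2\pi)^d}\int_{\mathbb R}\widehat F(su)|s|^{d-1}e^{\mathrm ist}\,ds .
\]
Plancherel's theorem in $t$ and \eqref{eq:fourier} yield $\iint|G_u'(t)|^2dt\,du\lesssim m^{d+1}$. Since $F(0)=0$, on the cube we have
\[
F(x)=\int_{\mathbb S^{d-1}}\int_{-\sqrt d}^{\sqrt d}G_u'(t)\bigl(\one\{u^\top x\ge t\}-\one\{0\ge t\}\bigr)\,dt\,du .
\]
By the Cauchy--Schwarz inequality, this representation has total variation $O(m^{(d+1)/2})=O(N^\alpha)$. Hence $cN^{-\alpha}F\in\V$ for a constant $c>0$.

Now fix any integrable function $g$. On each of the $N$ cells, at least one of the two signs makes $\int|F-g|\,d\mu$ over the cell at least $c'/N$, where $c'=\|\varphi\|_1$. Hoeffding's inequality gives
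\begin{equation}\label{eq:smallball}
\pr(\|F-g\|_1<c'/4)\le e^{-N/8}.
\end{equation}
Take the least $N=m^d$ with $N\ge8(C_1rd+2)\log n$. By a union bound, with probability at least $1-n^{-2}$ the function $cN^{-\alpha}F$ is at distance $\gtrsim N^{-\alpha}$ from every element of the net of $\G_r$. Since $N\asymp r\log n$ and $nN^{-\alpha}\to\infty$, the claim follows.

\textbf{Part (b), regime (G).} For a fixed $u\in\{\pm d^{-1/2}\}^d$, at most a fraction $2e^{-d/8}$ of the vectors $v$ in this set have $|u^\top v|>1/2$. Greedy selection therefore gives at least $e^{d/8}/2\ge ne^{d/16}/2$ vectors with pairwise inner products in $[-1/2,1/2]$. Put $m=\lceil128C_1r\log n\rceil\le n/4$. From these vectors form $m$ disjoint groups, each of size $\lceil e^{d/16}\rceil$.

Let $b=\sqrt{12\log n}$ and $\phi_u(x)=\sin(bu^\top x)$. Put $z=2b/\sqrt d\le\pi$, so that $0\le\sin z/z\le e^{-z^2/6}$. For selected vectors $u,v$, each nonzero vector $u\pm v$ has at least $d/4$ nonzero coordinates, all of size $2/\sqrt d$. For such a vector, $0\le\E\cos(b(u\pm v)^\top x)\le e^{-b^2/6}=n^{-2}$. Therefore
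\[
\bigl|\E\phi_u\phi_v-\tfrac12\one\{u=v\}\bigr|\le n^{-2}.
\]

Independently choose $u_j$ uniformly from group $j$ and uniform signs $s_j$, and put $F=m^{-1/2}\sum_js_j\phi_{u_j}$. Call $F$ regular if $\|F\|_4\le2$. Since $\E\|F\|_4^4\le3$, this has probability at least $13/16$. Suppose that two regular functions $F,F'$ have different directions in at least $m/2$ groups. Then $\|F-F'\|_2^2\ge1/2-4m/n^2\ge1/4$, and H\"older's inequality gives
\[
\|F-F'\|_1\ge\|F-F'\|_2^3\,/\,\|F-F'\|_4^2\ge1/128 .
\]
Consequently, for every fixed $g$,
\[
\pr(F\text{ is regular and }\|F-g\|_1\le1/300)\le2^me^{-md/32}\le e^{-md/64}.
\]
The net of $\G_r$ has at most $e^{md/128}$ elements. With $B=25\sqrt m\log n$, there is therefore an $F$ such that $F/B$ has distance at least $1/(300B)$ from the net.

Finally, replace each $\phi_u$ in $F$ by
\[
-\sin(b^2)+\int_{-b}^bb\cos(bt)\one\{u^\top x\ge t\}\,dt ,
\]
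and call the result $\tilde F$. We have $b\le\sqrt d$, and this representation has total variation at most $1+2b^2\le25\log n$. Thus $\tilde F/B\in\V$. The replacement agrees with $\phi_u$ unless $|u^\top x|>b$, which has probability at most $2n^{-6}$. So $\|\tilde F-F\|_1=o(1)$. Since $B=o(n)$, the distance from $\tilde F/B$ to $\G_r$ is $\gtrsim1/B\asymp r^{-1/2}(\log n)^{-3/2}$.

\textbf{Theorem~\ref{thm:lgd}.} The sampling argument in part (a) gives an admissible $f_0$ with $\R(f_0)\lesssim n^{-1/2}$. We have $\E\R(\tilde f)\le\R(f_0)+\E\sup_f\{\R(f)+D(f)/n\}$, where the supremum is over the constrained class. Apply symmetrization, and then contraction with the maps $t\mapsto|\varepsilon_i-t|-|\varepsilon_i|$. The last expectation is at most a constant times the sum of $n^{-1/2}$ and the Rademacher complexity of the class. By the $L_1$ constraint, this is the complexity of a single neuron or a constant. A $1/n$-net and Hoeffding's inequality bound it by $O(\sqrt\gamma)$.

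\subsection{Random slabs}\label{app:slab}

Let $M\ge n^{1/3}$ be an even integer and $h=1/M$. Define a random slab as follows. Draw $u$ uniformly from $\mathbb S^{d-1}$, and cut the support of $u^\top x$ into $M$ intervals of probability $h$. Choose an interval $I$ uniformly from the $M/2$ shortest, breaking ties from left to right. Put $S=\{x:u^\top x\in I\}$, and let $\pi$ be the law of $S$.

We always have $\mu(S)=h$. By \eqref{eq:step}, there is a difference $\tilde\one_S$ of two admissible neurons with
\begin{equation}\label{eq:slabnet}
\|\tilde\one_S-\one_S\|_1\le n^{-4}.
\end{equation}

\begin{lemma}\label{lem:slab}
Let $S,S'$ be independent with law $\pi$, and let $J=\mu(S\cap S')$. If $0\le hv\le\gamma/24$, then, uniformly in $d,M,v$,
\[
\E e^{nvJ}\le1+o(1),\qquad \E\,Je^{nvJ}\le3h^2 .
\]
\end{lemma}

\begin{proof}
By Chebyshev's inequality, $\pr(|u^\top x|>2)\le1/12$. So at least $11M/12-2$ of the intervals lie in $[-2,2]$, and at most $M/4$ of these are longer than $16h$. Hence $I$ has length at most $16h$. Let $\vartheta$ be the angle between the two directions. The projection of $S\cap S'$ onto their span lies in a parallelogram of area at most $256h^2/\sin\vartheta$. Thus
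\[
nvJ\le\frac{d\log n}{24}\min\Bigl\{1,\frac{256h}{\sin\vartheta}\Bigr\}=:H(\vartheta).
\]
If $\sin\vartheta>\sqrt h$, then $H(\vartheta)\le11n^{-1/24}\log n=o(1)$.

The variable $\sin^2\vartheta$ has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$. This law has an increasing likelihood ratio with respect to $\mathrm{Beta}(\frac{d-1}2,1)$, so it dominates the latter stochastically. Therefore $\pr(\sin\vartheta\le\sqrt h)\le h^{(d-1)/2}\le n^{-d/12}$. Since $e^{H}\le n^{d/24}$ always, we get $\E e^{H}\le1+o(1)$.

Given $u$, each point belongs to $S$ with probability at most $2h$. So $\E(J\mid u,u')\le2h^2$, and $\E Je^{nvJ}\le2h^2\E e^H\le3h^2$.
\end{proof}

We apply the lemma in the following way. Let $\zeta\ge-1$ be a bounded function with $\E\zeta(\varepsilon)=0$ and $v=\E\zeta(\varepsilon)^2\le\gamma/(24h)$. Define
\begin{equation}\label{eq:post}
W_S=\prod_{i=1}^n\{1+\zeta(\varepsilon_i)\one_S(x_i)\},\qquad
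\overline W=\int W_S\,\pi(dS),\qquad
\Pi(dS)=\frac{W_S\,\pi(dS)}{\overline W},
\end{equation}
where $\Pi$ is defined when $\overline W>0$. For fixed slabs, $\E W_S=1$ and $\E W_SW_{S'}=(1+vJ)^n$. By Lemma~\ref{lem:slab}, $\overline W$ has variance $o(1)$, so $\pr(\overline W\ge1/2)\to1$. The same holds if one observation is left out. Under the law with density $W_S$, the inputs are still independent with law $\mu$.

\subsection{Proof of Theorem~\ref{thm:var}}\label{app:var}

In both cases of the theorem, $\R(f)\gtrsim\|f-f_*\|_2^2$ whenever $|f|\le2$. The upper bound follows from \eqref{eq:basic} with a small constant $\lambda$. We prove the lower bound in three steps.

\textbf{Step 1: an event that serves all widths.} Choose $s\in(0,1]$ with $p_0=\pr(\varepsilon\ge s)>0$, and let $\zeta(\varepsilon)=\one\{\varepsilon\ge s\}/p_0-1$. Then $1+v=1/p_0$. Let $M$ be the least even integer that is at least $24/(p_0\gamma)$. Then $h\asymp\gamma$, and Appendix~\ref{app:slab} applies. The measure $\Pi$ charges only slabs in which every observation has $\varepsilon_i\ge s$. Put
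\[
U_i=\int W_S\one_S(x_i)\,\pi(dS),\qquad
\Xi=\int W_S\sum_i|\tilde\one_S(x_i)-\one_S(x_i)|\,\pi(dS).
\]
Under the law with density $W_S$, the number of inputs in $S$ is $\mathrm{Binomial}(n,h)$. This fact, \eqref{eq:slabnet} and Lemma~\ref{lem:slab} give, respectively,
\[
\E\Bigl|\sum_iU_i-nh\overline W\Bigr|\le\sqrt{nh},\qquad
\E\Xi\le n^{-3},\qquad
\E U_i^2=\E(1+v)J(1+vJ)^{n-1}\le\frac{3h^2}{p_0}.
\]
Let $g_0=f_0-f_*$, so that $\|g_0\|_2^2\lesssim r_0\gamma$. The gain $D(f_0)$ has mean at least $-nr_0\gamma$ and variance $O(nr_0\gamma)$. Both $nh$ and $nr_0\gamma$ tend to infinity. Write $p_i=U_i/\overline W=\Pi(x_i\in S)$. By the inequalities of Markov and Chebyshev, there is a constant $K=K(Q)$ such that, with probability at least $0.95$, we have $\overline W\ge1/2$ and
\begin{equation}\label{eq:event}
\begin{gathered}
\sum_ip_i\ge\frac{nh}2,\qquad\sum_ip_i^2\le Knh^2,\qquad\sum_ig_0(x_i)^2\le Knr_0\gamma,\\
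\Xi/\overline W\le1/n,\qquad D(f_0)\ge-2nr_0\gamma .
\end{gathered}
\end{equation}

\textbf{Step 2: a network with large gain.} Fix data satisfying \eqref{eq:event}. For $k\le n$, draw $S_1,\ldots,S_k$ independently from $\Pi$. The count $Z_i=\sum_j\one_{S_j}(x_i)$ is $\mathrm{Binomial}(k,p_i)$, and $Z_i>0$ implies $\varepsilon_i\ge s$. Replace $f_0$ by $T(f_0+s\sum_j\one_{S_j})$ and consider the $i$th loss.

If $Z_i=0$, it is unchanged. If $Z_i=1$, no truncation occurs. The absolute loss then decreases by at least $s-2|g_0(x_i)|$, and the squared loss by at least $s^2-2|g_0(x_i)|$. If $Z_i\ge2$, either loss increases by at most $16$. In all cases the decrease is at least
\begin{equation}\label{eq:point}
s^2Z_i-2Z_i|g_0(x_i)|-9Z_i(Z_i-1).
\end{equation}
By \eqref{eq:event} and the Cauchy--Schwarz inequality, the expected total decrease is at least
\[
knh\bigl\{s^2/2-2K\sqrt{r_0\gamma}-9Kkh\bigr\}\ge s^2knh/4,
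\]
provided that $c_0\le(s^2/(16K))^2$ and $kh\le s^2/(72K)$. Replacing each $\one_{S_j}$ by $\tilde\one_{S_j}$ costs at most $8k\Xi/\overline W\le8$ in expectation. Hence some $f\in\G_{r_0+2k}$ satisfies
\[
D(f)\ge s^2knh/4-2nr_0\gamma-8 .
\]
Take $k=\min\{\lfloor r/4\rfloor,\lfloor s^2M/(72K)\rfloor\}$. There is a constant $c_1=c_1(Q)>0$ such that, whenever $C_0$ is large enough and $c_0$ is small enough,
\begin{equation}\label{eq:gain}
D(\hat f_r)\ge c_1n\min\{r\gamma,1\}\qquad\text{for all }C_0r_0\le r\le n .
\end{equation}

\textbf{Step 3: from gain to risk.} Set $\lambda_r=(C_2+2)\max\{1,r\gamma\}/c_1$. If $r\le c_0n/d$, then $r\gamma\le c_0\log n$, so $\lambda_r\le(\log n)/20$ for small $c_0$. Apply Markov's inequality to \eqref{eq:mgf} and use $\R\ge0$. Outside an event of probability at most $\sum_re^{-nr\gamma}=o(1)$, all these $r$ satisfy
\[
\lambda_rD(\hat f_r)\le25n\lambda_r^2e^{15\lambda_r}\|\hat f_r-f_*\|_2^2+(C_2+1)nr\gamma .
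\]
By \eqref{eq:gain}, the left side is at least $(C_2+2)nr\gamma$. Therefore $\|\hat f_r-f_*\|_2^2\ge r\gamma e^{-17\lambda_r}/25$. Enlarging $C_0$ and decreasing $c_0$ gives \eqref{eq:var}.

\textbf{Remark.} For absolute loss and $|\varepsilon|\le1$, truncation is not needed for this lower bound. Inequality \eqref{eq:point} also holds without $T$, because the loss then increases by at most $Z_i$. So a minimizer $f$ over $\N_r$ satisfies \eqref{eq:gain}. Since $D(Tf)\ge D(f)$ and $\R(Tf)\le\R(f)$, it suffices to apply Step~3 to $Tf$.

\subsection{Proof of Theorem~\ref{thm:select}}\label{app:select}

\textbf{Part (a).} Let $r_0=\lceil K\gamma^{-1/(1+\kappa\alpha)}\rceil$ for a large constant $K$. For every $f_*\in\V$, Lemma~\ref{lem:approx}(a) gives $f_0\in\N_{r_0}$ with $|f_0|\le1$ and
\[
\R(f_0)\le Cr_0^{-\kappa\alpha}\le r_0\gamma\asymp\gamma^\theta .
\]
Also $C_0r_0\le\min\{\bar r,n^{3/4}\}$. The upper bound follows from Theorem~\ref{thm:var} at $r=r_0$.

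For the lower bound, take $f_*$ from Lemma~\ref{lem:approx}(b) at width $C_0r_0$. For every sample and every $r\le C_0r_0$,
\[
\R(\hat f_r)\gtrsim\|\hat f_r-f_*\|_1^\kappa\gtrsim\gamma^\theta(\log n)^{-3\kappa/2}.
\]
Since $\theta\ge1/3$, we have $\gamma^\theta\le n^{-1/10}$. So with probability at least $0.9$, \eqref{eq:var2} gives $\R(\hat f_r)\gtrsim\gamma^\theta$ for all remaining $r\le\bar r$.

\textbf{Part (b).} The lower bound is part (a) for $Q_0$. For the upper bound, condition on the training sample. The validation losses of $\hat f_r$ and $f_*$ differ by at most $3$ at each point. Hoeffding's maximal inequality gives
\[
\E\R(\hat f_{\hat r})\le\E\min_{r\le\bar r}\R(\hat f_r)+O(\sqrt\gamma).
\]
Put $\rho=\gamma^{\alpha/(1+\alpha)}\ge\sqrt\gamma$. It remains to find, for each $Q$, a width with expected risk $O(\rho)$, with a constant independent of $Q$.

If $\psi(3)\le\rho$, every width works. Otherwise choose $t\in[\rho,3]$ with $\psi(t)=\rho$. Considering $|z|\le t$ and $|z|>t$ separately, the properties of $\psi$ give, for $|z|\le3$,
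\begin{equation}\label{eq:two}
\psi(z)\le\rho+z^4/t^3,\qquad z^2\le3t\{1+\psi(z)/\rho\}.
\end{equation}
Take $r=\lceil\rho^{1-1/\alpha}/t\rceil$. The quantity inside the ceiling is at least one, and $\gamma=\rho^{1+1/\alpha}$. Hence $r\gamma\le2\rho^2/t\le2\rho$, and in particular $r\le\bar r$. Since $4\alpha\le3$ and $t\ge\rho$,
\[
r^{-4\alpha}\le\rho^4(t/\rho)^{4\alpha}\le\rho t^3 .
\]
By \eqref{eq:two}, the approximant of Lemma~\ref{lem:approx}(a) has $\R(f_0)\lesssim\rho$. Now apply \eqref{eq:basic} with $\lambda=c\rho/t\le c$, where $c>0$ satisfies $75ce^{15c}\le1/2$. The second inequality in \eqref{eq:two} yields
\[
\E\R(\hat f_r)\le\R(f_0)+\tfrac12\{\rho+\E\R(\hat f_r)\}+2C_2\rho/c .
\]
Thus $\E\R(\hat f_r)\lesssim\rho$.

\subsection{Proof of Proposition~\ref{prop:one}}\label{app:one}

We are in regime (F). Let $F^{(l)}$, $l\ge1$, be independent functions of the form \eqref{eq:bumps} with $m=2^l$, and put
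\[
f_*=c\sum_{l\ge1}l^{-2}\,2^{-l(1+d/2)}F^{(l)} .
\]
By \eqref{eq:fourier} and the variation bound following it, for a small constant $c$ every realization belongs to $\V$ and satisfies the Fourier condition. Also $f_*(0)=0$.

Let $r_0\asymp\gamma^{-1/(1+\alpha)}$ be as in Appendix~\ref{app:select} with $\kappa=1$. For each $n$, let $l$ be the least integer with $N=2^{ld}\ge8(C_1C_0r_0d+2)\log n$. Condition on all levels other than $l$, and apply \eqref{eq:smallball} to each element of the net of $\G_{C_0r_0}$, shifted and rescaled. With probability at least $1-n^{-2}$ over the signs, the $L_1$ distance from $f_*$ to the net is at least a constant times
\[
l^{-2}N^{-1/2-1/d}\gtrsim n^{-(d+2)/(3d+1)}(\log n)^{-3}.
\]
Here we used $l\lesssim\log n$ and $N\lesssim n^{2d/(3d+1)}\log n$. This distance is of larger order than $1/n$, so the same bound holds for the distance to $\G_{C_0r_0}$. By the Borel--Cantelli lemma, one realization $f_*$ satisfies it for all large $n$.

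Since $\psi(t)\ge|t|/3$ for $Q_0$, this settles the widths $r\le C_0r_0$. For the other widths, \eqref{eq:var2} gives the larger bound $\gamma^{(d+1)/(3d+1)}$, up to a constant, with probability at least $0.9$.

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

For $r\gamma\le1$, inequality \eqref{eq:basic} with $\lambda=\sqrt{r\gamma}$ and Lemma~\ref{lem:approx}(a) give $\E\R(\hat f_r)\lesssim r^{-\alpha}+\sqrt{r\gamma}$, uniformly in $Q$ and $f_*\in\V$. This proves both upper bounds.

\textbf{Lower bound in \eqref{eq:slow}.} Set
\[
k=\lfloor r/2\rfloor,\qquad M=1/h=100k,\qquad\beta^2=M\gamma/24,\qquad q=\beta/16 .
\]
Then $M\ge r\ge\gamma^{-2/5}\ge n^{1/3}$ and $r\gamma\le\beta^2\le1/4$. Let $f_*=0$. Let $\varepsilon$ equal $0$ with probability $q$, and $\pm2$ with probability $(1-q)/2$ each. Use \eqref{eq:post} with $\zeta(\varepsilon)=\beta\varepsilon/2$, for which $hv\le\gamma/24$.

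Given the data, draw $S_1,\ldots,S_k$ independently from $\Pi$. Let $f_1=T(2\sum_j\one_{S_j})$, which is twice the indicator of their union. An observation in the union contributes $2$ to $D(f_1)$ if its error is $2$, and contributes $-2$ otherwise. By symmetry among the observations, $\E D(f_1)$ is $n$ times the expected contribution $\Delta_n$ of the last one.

Let $\Pi'$ and $\overline W'$ be defined from the first $n-1$ observations, and put $p=\Pi'(x_n\in S)$. This variable is independent of $\varepsilon_n$. The probability $\Pi(x_n\in S)$ equals $p$ if $\varepsilon_n=0$, and equals
\[
p^\pm=\frac{(1\pm\beta)p}{1\pm\beta p}\qquad\text{if }\varepsilon_n=\pm2 .
\]
With $\Phi(z)=1-(1-z)^k$, it follows that
\[
\tfrac12\E\Delta_n=\frac{1-q}2\,\E\{\Phi(p^+)-\Phi(p^-)\}-q\,\E\Phi(p).
\]
We have $p^+-p^-=2\beta p(1-p)/(1-\beta^2p^2)\ge0$. If $p\le1/(4k)$, this difference is at least $3\beta p/2$, and $\Phi'\ge k/2$ on $[0,p^+]$. Since $(1-q)/2\ge1/3$, for all $p\in[0,1]$ we obtain
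\[
\frac{1-q}2\{\Phi(p^+)-\Phi(p^-)\}\ge\frac{k\beta}4\max\{p-4kp^2,0\}.
\]
Let $\mathcal E=\{\overline W'\ge1/2\}$, which has probability $1-o(1)$. Given the first $n-1$ observations, $p$ has mean $h$. By Lemma~\ref{lem:slab},
\[
\E\one_{\mathcal E}\,p^2\le4\E(\overline W'p)^2=4\E J(1+vJ)^{n-1}\le12h^2 .
\]
As $kh=1/100$, this gives $\E\one_{\mathcal E}(p-4kp^2)\ge h\{0.52-o(1)\}\ge h/2$. Also $\E\Phi(p)\le kh$. Hence $\frac12\E\Delta_n\ge\beta kh/8-qkh=\beta/1600$, so $\E D(f_1)\ge n\beta/800$.

Now replace each $\one_{S_j}$ in $f_1$ by $\tilde\one_{S_j}$, which gives an element of $\G_r$. Because $\beta\le1/2$, we have $\Pi\le3\Pi'$, and $x_n$ is independent of $\Pi'$. By \eqref{eq:slabnet}, the expected gain changes by at most $6kn^{-3}\le1$. Therefore $\E D(\hat f_r)\ge n\beta/1000$.

Apply the second inequality in \eqref{eq:basic} with $\lambda=K\beta$ and $K=2000C_2$. Using $r\gamma\le\beta^2$, we get
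\[
\frac\beta{1000}\le25K\beta e^{15K}\,\E\|\hat f_r\|_2^2+\frac\beta{2000}.
\]
Thus $\E\|\hat f_r\|_2^2\gtrsim1$. For this noise law, $\psi(t)=q|t|\ge qt^2/2$ on $[-2,2]$. We conclude that $\E\R(\hat f_r)\gtrsim q\gtrsim\sqrt{r\gamma}$, with constants that do not depend on $q$.

\textbf{Lower bound in \eqref{eq:quarter}.} For $r<\gamma^{-1/(1+2\alpha)}$, use Lemma~\ref{lem:approx}(b) with the law $Q_0$. For $\gamma^{-1/(1+2\alpha)}\le r\le1/(10\gamma)$, use \eqref{eq:slow}. For $1/(10\gamma)<r\le\bar r$, apply \eqref{eq:var2} with $Q_0$, $f_*=f_0=0$ and $r_0=1$. This gives $\E\R(\hat f_r)\gtrsim n^{-1/10}\ge\gamma^{1/4}\ge\gamma^{\alpha/(1+2\alpha)}$, which completes the proof.

\end{document}
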